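# A square-root limit on certifying the dissipativity of nonlinear systems from linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius in which a nonlinear system is dissipative when its linearization is a marginally dissipative model, made strictly dissipative by a small perturbation of size $\gamma$ of the output matrix. The supply rate is quadratic, nonsingular and concave in the output. The marginal model is stable and controllable, and touches the dissipativity constraint nondegenerately at finitely many finite frequencies. The nonlinear terms have bounded second and third derivatives. We show that the radius, truncated at $\sqrt\gamma$, equals $\gamma/(\mu+\sqrt\gamma)$ within model-dependent constants, where $\mu$ is an explicit resonance coefficient. The worst-case radius is of order $\gamma$ if three contact frequencies sum to zero, and of order $\sqrt\gamma$ otherwise. We then show that general certification stops at the scale $\sqrt\gamma$. For rational data and every such model with at least 34 positive contact frequencies, no algorithm distinguishes radius at least $1/2$ from radius $O(\sqrt\gamma)$, even when given exact polynomial equations of degree $O(1/\gamma)$. For the same models at $\gamma=0$, local dissipativity is $\Sigma^0_2$-complete, with the dimension, degree bound and linearization fixed.

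**Keywords:** Dissipativity, identification, nonlinear systems, resonance, undecidability.

## I. Introduction

A dissipative model is useful for control design to the extent that the plant shares its dissipativity. A linear model of a nonlinear plant can only be expected to give such a guarantee near an operating point, so the size of that neighborhood matters.

Sivaranjani, Agarwal and Gupta [1] identify a linear model and then perturb its output matrix until it is strictly dissipative, as in passive macromodeling [2]. They also propose a relation between the perturbation and the radius in which the plant is dissipative. Since the perturbation is kept small, the resulting model lies near the boundary of the set of dissipative models. The usual linearization argument then certifies a radius proportional to the small remaining margin $\gamma$.

In this paper, we determine how far such a guarantee can be improved. We grant the identification step its best outcome, namely that the model is the exact linearization of the plant. Under the assumptions of Section II (a nonsingular supply rate with $Q\le0$, a stable and controllable marginal model with nondegenerate contacts, and nonlinear terms bounded in $C^3$), we prove the following.

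1. Up to the scale $\sqrt\gamma$, the radius is given within constants by an explicit formula, and a cubic storage function attains it. Without resonances, this improves the guarantee from $\gamma$ to $\sqrt\gamma$, which is sharp (Theorem 1 and Corollary 1).
2. For rational data and at least 34 positive contact frequencies, every sound algorithm fails to certify more than $O(\sqrt\gamma)$ for some polynomial plant whose true radius is at least $1/2$ (Theorem 2).
3. For the same models with $\gamma=0$, local dissipativity is undecidable. No algorithm returns a valid positive radius for all polynomial plants that are known to be locally dissipative (Theorem 3).

We remark that local dissipativity under a strict condition on the linearization is classical [5], [6], and that optimization methods can certify given regions [7], [8]. The approach of [1] has been extended to neural models [3] and to Koopman models [4], with guarantees in [4] that hold outside a ball around the equilibrium. We know of no earlier sharp dependence of the radius on the margin. The closest undecidability results concern Lyapunov stability of polynomial vector fields [9] and global asymptotic stability of homogeneous ones [10]. We do not use them. In our setting the equilibrium is exponentially stable, the linearization is prescribed, and the obstruction occurs at a quantified scale.

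Several tools are borrowed. Removing nonresonant terms is the normal form method [11], and testing a steady state with small oscillations comes from periodic control [12]. Our real-variable test for integer zeros adapts an idea of Richardson [13]. The weighted time average in (10) is a standard Lyapunov construction [14].

Section II formulates the problem, Section III contains the results and proofs, and Section IV gives two examples.

*Notation:* A prime denotes transposition, and a star denotes conjugate transposition. We write $|\cdot|$ for the Euclidean norm, $\partial^j$ for the $j$-th derivative, $\mathbf 1$ for the vector of ones, and $\mathbb N=\{0,1,\dots\}$. Unless stated otherwise, the positive constants $c,K$ and those in $O(\cdot)$ and $\asymp$ depend only on the data in Assumptions 1–3. They may change from line to line.

## II. Problem Formulation

We consider systems
$$\mathcal S:\quad \dot x=f(x,u),\qquad y=g(x,u),$$
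with $f(0,0)=0$ and $g(0,0)=0$. We write $\xi=(x,u)$ and use the supply rate $s(y,u)=y'Qy+2y'Su+u'Ru$.

**Assumption 1.** $Q\le0$, and the symmetric matrix $\begin{bmatrix}Q&S\\S'&R\end{bmatrix}$ is nonsingular.

This covers passivity, $\mathcal L_2$ gain and conicity.

**Definition 1.** The *radius of dissipativity* $r(\mathcal S)$ is the supremum of the $r\in[0,1]$ for which $\int_0^{T}s\,dt\ge0$ on every trajectory with $x(0)=0$, piecewise continuous input and $|\xi(t)|<r$ on $[0,T]$. The system is *locally dissipative* if $r(\mathcal S)>0$. A *storage function on radius $r$* is a positive definite $C^1$ function $V$ such that
$$\nabla V(x)\cdot f(\xi)\le s(g(\xi),u)\tag{1}$$
for $|\xi|<r$.

**Remark 1.** A storage function on radius $r\le1$ gives $r(\mathcal S)\ge r$. All our lower bounds on the radius come from storage functions, and all upper bounds come from trajectories starting at rest. The bounds therefore hold for either notion of dissipativity. The definition in [1] omits the storage function, but its matrix inequality expresses (1).

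A linear model is *dissipative* if (1) holds everywhere with $V=x'Px$ for some $P>0$. It is *strictly dissipative* if, moreover, the two sides differ by a positive definite form in $\xi$.

Let $\mathcal S_0=(A,B,C,D)$ have transfer matrix $G$, and set
$$\hat R=R+D'S+S'D+D'QD,\qquad \Pi(\omega)=(G^*QG+G^*S+S'G+R)(i\omega).$$
The real zeros of $\det\Pi$ are the *contact frequencies*. They form a set symmetric about zero.

**Assumption 2.** $\mathcal S_0$ is dissipative, $A$ is Hurwitz, $(A,B)$ is controllable and $\hat R>0$. There is at least one contact frequency, and each is a zero of $\det\Pi$ of order exactly two.

**Assumption 3.** The matrix $\Delta C$ is such that $(A,B,C+\Delta C,D)$ is strictly dissipative.

The choice $\Delta C=-C$ always works, with a small multiple of a Lyapunov function of $A$ as storage. Let $C_\gamma=C+\gamma\Delta C$ and $\mathcal S_\gamma=(A,B,C_\gamma,D)$. Let $\mathcal N_\gamma$ be the class of systems
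$$f=Ax+Bu+\varphi(\xi),\qquad g=C_\gamma x+Du+\psi(\xi),$$
where $(\varphi,\psi)$ is $C^3$, vanishes at the origin together with its first derivative, and has second and third derivatives of norm at most one on the unit ball.

**Problem $\mathcal P$:** Determine, as $\gamma\to0$, the radius that can be certified for systems in $\mathcal N_\gamma$, (i) from the linear model alone, and (ii) by an algorithm that is given the exact equations.

For (ii), a *polynomial system* has polynomial $f,g$ with real algebraic coefficients. A *certification procedure* for a class of such systems is an algorithm that, given $\mathcal S$ in the class, either runs forever or returns a rational number not exceeding $r(\mathcal S)$.

We will use two known results.

**Theorem A** ([15], [16]). If $(A,B)$ is controllable, $\hat R>0$ and $\mathcal S_0$ is dissipative, then there is a maximal storage matrix $P>0$, and it solves the algebraic Riccati equation. That is, for some matrix $L$,
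$$s(Cx+Du,u)-2x'P(Ax+Bu)=|w|^2,\qquad w=\hat R^{1/2}(u-Lx).\tag{2}$$

**Theorem B** (Matiyasevich; see [17]). For every recursively enumerable $W\subset\mathbb N$ there is an integer polynomial $\mathfrak p$ in ten variables such that $W$ equals
$$W(\mathfrak p):=\{m_1:\ m\in\mathbb N^{10},\ \mathfrak p(m)=0\}.$$

Let $W_e$ be the $e$-th recursively enumerable set. Apply Theorem B to $\{(e+a)^2+a: a\in W_e\}$, and substitute $(e+m_1)^2+m_1$ for the first variable. Since this pairing is injective, we obtain a computable sequence $\mathfrak p_e$ of bounded degree with $W(\mathfrak p_e)=W_e$.

## III. Certification of the Radius of Dissipativity

### The marginal model

Fix $P,L,w$ as in (2), and put
$$A_0=A+BL,\qquad \ell(\xi)=Q(Cx+Du)+Su .$$
Then $Ax+Bu=A_0x+B\hat R^{-1/2}w$. Split $x=x_c+x_h$ along the invariant subspaces $X_c$ and $X_h$ of $A_0$ that belong to its imaginary and non-imaginary eigenvalues. Set $d=(|x_h|^2+|w|^2)^{1/2}$, so that $\xi=(x_c,Lx_c)+O(d)$.

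Let $P_1$ be a strict storage matrix for $\mathcal S_1$, and let $P_\gamma=(1-\gamma)P+\gamma P_1$. The form $\sigma_\gamma=s(C_\gamma x+Du,u)-2x'P_\gamma(Ax+Bu)$ is concave in $\gamma$ because $Q\le0$. Hence, for $0\le\gamma\le1/2$,
$$\tfrac12|w|^2+c\gamma|\xi|^2\le\sigma_\gamma\le|w|^2+K\gamma|\xi|^2.\tag{3}$$

**Lemma 1.**

(i) The imaginary eigenvalues of $A_0$ are the numbers $i\omega$ with $\omega$ a contact frequency. They are simple, and their eigenvectors satisfy $\ell(v,Lv)\ne0$.

(ii) For a homogeneous polynomial $p$ on $X_c$, let $\bar p(x)$ be the time average of $p(e^{A_0t}x)$. Then $\bar p$ is an invariant polynomial of this flow. There is a homogeneous polynomial $V_p$ of the same degree, depending linearly on $p$, with $\nabla V_p\cdot A_0x=p-\bar p$.

(iii) There are quadratic forms $H(x_h)$ and $H_1(x)$ with
$$\nabla H\cdot(Ax+Bu)\le-|x_h|^2+K|w|^2,\tag{4}$$
$$\nabla H_1\cdot(Ax+Bu)\le-|x|^2+K(|\ell|^2+|w|^2).\tag{5}$$

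*Proof.* (i) Evaluate the Hermitian extension of (2) at $x=(i\omega I-A)^{-1}Bu$. This gives $\Pi=\Psi^*\Psi$ with $\Psi=\hat R^{1/2}(I-L(i\omega I-A)^{-1}B)$. Thus
$$\det\Pi(\omega)=\det\hat R\;\frac{|\det(i\omega I-A_0)|^2}{|\det(i\omega I-A)|^2},$$
which proves the claims on eigenvalues. If $A_0v=i\omega v$, put $u=Lv$ and $y=Cv+Du$. Then $v=(i\omega I-A)^{-1}Bu$ and $\Psi u=0$, so $0=\Pi u=G^*\ell+S'y+Ru$. If $\ell=Qy+Su$ vanished, Assumption 1 would give $u=0$ and hence $v=0$.

(ii) In eigencoordinates, the operator $p\mapsto\nabla p\cdot A_0x$ multiplies each monomial by $i$ times the sum of its frequencies. Averaging keeps the monomials whose sum is zero. We invert the operator on the others.

(iii) Lyapunov equations on the stable and unstable parts of $X_h$ give $H$ with $\nabla H\cdot A_0x_h\le-2|x_h|^2$. Young's inequality gives (4).

Next let $p=|\ell(x_c,Lx_c)|^2$. By (i) and Parseval's identity, $\bar p\ge c|x_c|^2$. Also $p\le2|\ell|^2+Kd^2$. Hence
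$$\nabla V_p\cdot(Ax+Bu)\le2|\ell|^2+Kd^2-c|x_c|^2 .$$
A large multiple of $V_p$, plus a still larger multiple of $H$, satisfies (5). ∎

Call a trajectory on $[0,\infty)$ *active* if $\int_0^Ts\,dt\to-\infty$.

**Lemma 2.** There are $\eta>0$ and $K_0>1$, depending only on $(A,B)$, with the following property. Suppose that $K_0\varepsilon\le1$, that $\varphi=f-Ax-Bu$ is $\eta$-Lipschitz on $|\xi|\le K_0\varepsilon$, and that some active trajectory stays in $|\xi|\le\varepsilon$. Then $r(\mathcal S)\le K_0\varepsilon$.

*Proof.* Let $\mathcal G$ be the controllability Gramian on $[0,1]$. For $|\bar x|\le2\varepsilon$, apply $u=B'e^{A'(1-t)}\mathcal G^{-1}\bar x$ from rest. By Gronwall's inequality, for $\eta\le1$ and $K_0$ large, the trajectory stays in $|\xi|<K_0\varepsilon$ and is $K$-Lipschitz in $\bar x$. Moreover,
$$x(1)=\bar x+\int_0^1e^{A(1-t)}\varphi(\xi(t))\,dt .$$
The integral vanishes at $\bar x=0$ and is $\frac12$-Lipschitz in $\bar x$ if $\eta$ is small. By the contraction principle, every state of norm at most $\varepsilon$ is reached. We steer to the initial state of the active trajectory and then follow it. ∎

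### The radius up to the scale $\sqrt\gamma$

For $\mathcal S\in\mathcal N_\gamma$, let $\varphi_2,\psi_2$ be the quadratic Taylor terms of $\varphi,\psi$. Define a cubic form on $X_c$ and the *resonance coefficient* by
$$p(x)=\big(2\ell'\psi_2-2x'P\varphi_2\big)(x,Lx),\qquad \mu=\max_{x\in X_c,\ |x|=1}|\bar p(x)| .$$

**Theorem 1.** Under Assumptions 1–3, there are $c,K,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $\mathcal S\in\mathcal N_\gamma$:

(i) $\mathcal S$ has a polynomial storage function of degree at most three on radius $c\gamma/(\mu+\sqrt\gamma)$;

(ii) if $\mu\ge K\sqrt\gamma$, then $r(\mathcal S)\le K\gamma/\mu$.

Consequently,
$$\min\{r(\mathcal S),\sqrt\gamma\}\asymp\frac{\gamma}{\mu+\sqrt\gamma}.\tag{6}$$

*Proof.* Taylor's formula gives
$$s(g,u)-2x'P_\gamma f=\sigma_\gamma+2\ell'\psi_2-2x'P\varphi_2+O(\gamma|\xi|^3+|\xi|^4).$$
The cubic terms equal $p(x_c)+O(d|\xi|^2)$. The coefficients of $V_p$ are bounded uniformly over $\mathcal N_\gamma$, and
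$$\nabla V_p\cdot f=p(x_c)-\bar p(x_c)+O(d|\xi|^2+|\xi|^4).$$
Therefore $\tilde V=x'P_\gamma x+V_p(x_c)$ satisfies
$$s-\nabla\tilde V\cdot f=\sigma_\gamma+\bar p(x_c)+O(d|\xi|^2+\gamma|\xi|^3+|\xi|^4).\tag{7}$$

(i) Let $V=\tilde V+\theta H$, with a small constant $\theta>0$. This function is positive definite on a fixed neighborhood of the origin. Since $\nabla H\cdot\varphi=O(d|\xi|^2)$, (3), (4) and (7) give
$$s-\nabla V\cdot f\ge cd^2+c\gamma|\xi|^2-K\big(\mu|\xi|^3+d|\xi|^2+\gamma|\xi|^3+|\xi|^4\big).$$
Young's inequality absorbs $d|\xi|^2$ into $d^2$ and $|\xi|^4$. What remains is at least
$$|\xi|^2\big(c\gamma-K(\mu+\gamma)|\xi|-K|\xi|^2\big).$$
This is at least $\frac c2\gamma|\xi|^2$ when $|\xi|$ is at most a small multiple of $\gamma/(\mu+\sqrt\gamma)$.

(ii) Since $\bar p$ is odd, some unit vector $x_0\in X_c$ has $\bar p(x_0)=-\mu$. Let $x_r=\varepsilon e^{A_0t}x_0$, and apply the input $u=Lx_r$ from $x(0)=\varepsilon x_0$. The error $\tilde x=x-x_r$ obeys
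$$\dot{\tilde x}=A\tilde x+O(\varepsilon^2+|\tilde x|^2),\qquad \tilde x(0)=0 .$$
As $A$ is Hurwitz, $\tilde x=O(\varepsilon^2)$ for all $t\ge0$ when $\varepsilon$ is small. Hence $\xi=O(\varepsilon)$, $d=O(\varepsilon^2)$ and $\bar p(x_c)=-\mu\varepsilon^3+O(\varepsilon^4)$. By (3) and (7),
$$s-\tfrac{d}{dt}\tilde V\le K\gamma\varepsilon^2-\mu\varepsilon^3+K\varepsilon^4 .$$
Take $\varepsilon=4K\gamma/\mu$. If $\mu\ge4K\sqrt\gamma$, then $\varepsilon\le\sqrt\gamma$ and the right side is at most $-\mu\varepsilon^3/2$. The trajectory is active, and Lemma 2 applies for small $\gamma_0$. ∎

Call $\mathcal S_0$ *resonant* if three contact frequencies, not necessarily distinct, sum to zero.

**Corollary 1.** Under Assumptions 1–3, for small $\gamma>0$,
$$\inf_{\mathcal S\in\mathcal N_\gamma}r(\mathcal S)\asymp\begin{cases}\gamma&\text{if }\mathcal S_0\text{ is resonant},\\ \sqrt\gamma&\text{otherwise.}\end{cases}$$

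*Proof.* We always have $\mu\le K$, and $\mu=0$ in the nonresonant case. Theorem 1(i) gives the lower bounds. For the upper bounds we take $\varphi=0$ and a small constant $\kappa>0$.

Suppose $\omega_1+\omega_2+\omega_3=0$, and let $z_1,z_2$ be the eigencoordinates for $\omega_1,\omega_2$. Choose $x_0\in X_c$ with all eigencoordinates nonzero. By Lemma 1(i), the average $b$ of $z_1z_2\,\ell(x,Lx)$ along $e^{A_0t}x_0$ is a nonzero vector. For $\psi=\kappa\operatorname{Re}(\bar b z_1z_2)$, where $\bar b$ is the conjugate of $b$, we get $\bar p(x_0)=2\kappa|b|^2$. Thus $\mu\ge c$, and Theorem 1(ii) applies.

In the nonresonant case, take $\psi=-\kappa|\xi|^2\ell$. Along $x=\varepsilon e^{A_0t}x_0$, $u=Lx$, with $x_0$ a unit vector of $X_c$, we have $w=0$ and $|\xi|\asymp\varepsilon$. The average of $|\ell|^2$ is at least $c\varepsilon^2$. By (3), the average supply is at most $K\gamma\varepsilon^2-c\varepsilon^4$. It is negative when $\varepsilon$ is a large multiple of $\sqrt\gamma$, and Lemma 2 applies. ∎

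This answers part (i) of Problem $\mathcal P$. For part (ii), consider the following procedure.

> **Algorithm 1: Certification of a radius**
>
> **Input:** A polynomial system $\mathcal S\in\mathcal N_\gamma$.
>
> 1. Set $r=1$.
> 2. Decide by real quantifier elimination whether $\mathcal S$ has a polynomial storage function of degree at most three on radius $r$.
> 3. If it does, return $r$. Otherwise halve $r$ and go to Step 2.

By Theorem 1, Algorithm 1 returns at least $c\min\{r(\mathcal S),\sqrt\gamma\}$. We now show that the truncation at $\sqrt\gamma$ cannot be avoided.

### Beyond the scale $\sqrt\gamma$

**Assumption 4.** The matrices in Assumptions 1–3 are rational, and $\mathcal S_0$ has at least 34 positive contact frequencies.

**Theorem 2.** Under Assumptions 1–4, there are $K,\gamma_0>0$ with the following property. From any rational $\gamma\in(0,\gamma_0]$ and any Turing machine, one can compute a polynomial system $\mathcal S\in\mathcal N_\gamma$ of degree $O(1/\gamma)$ such that:

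(i) if the machine does not halt, $\mathcal S$ has a storage function on radius $1/2$;

(ii) if the machine halts, $r(\mathcal S)\le K\sqrt\gamma$.

Consequently, every certification procedure for $\mathcal N_\gamma$ fails to return a number above $K\sqrt\gamma$ for some system with $r(\mathcal S)\ge1/2$.

**Theorem 3.** Under Assumptions 1–4, there is an integer $d_0$ such that, for polynomial systems of degree at most $d_0$ with linearization $\mathcal S_0$:

(i) local dissipativity is $\Sigma^0_2$-complete, and in particular undecidable;

(ii) no certification procedure returns a positive number for every system that has a storage function near the origin.

Both theorems rest on one construction. It stores real variables in the energies of 34 lossless modes. The nonlinear terms make pairs of these energies rotate, and net energy can be extracted only if the rotation frequencies are close to an integer zero of a given polynomial.

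Choose positive contact frequencies $\omega_1,\dots,\omega_{34}$. Let $v_j$ be right eigenvectors of $A_0$ for $i\omega_j$, and let $z_j(x)$ be the corresponding eigencoordinates. Normalize them so that $z_j(v_j)=1$ and $|z_j(x)|\le|x|/2$. The maximal matrix $P$ is the unique solution of a semialgebraic condition over $\mathbb Q$. Hence $P$ and $L$ are algebraic, and $v_j,z_j$ can be chosen algebraic.

**Proposition 1.** Under Assumptions 1–4, there is a constant $K_1\ge1$ with the following property. From an integer polynomial $\mathfrak p$ in ten variables and a rational $\delta>0$, one can compute a polynomial system $(f,g)$, of degree bounded in terms of $\deg\mathfrak p$, such that:

(a) its linearization is $\mathcal S_0$, and the first three derivatives of its nonlinear part have norm at most $\delta$ on $|\xi|\le2$;

(b) there is a $C^1$ function $V$ on $|x|\le1$, with $V(0)=0$ and $|\nabla V-2Px|\le\delta|x|$, which satisfies (1) on $|\xi|\le1/(2b+1)$ whenever $b\in\mathbb N$ and $W(\mathfrak p)\subset[0,b]$;

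(c) for each $a\in W(\mathfrak p)$ with $a\ge K_1$, there is an active trajectory on which $|z_1|=1/a$ and $|\xi|\le K_1/a$.

*Proof.* In Steps 1–4, constants may depend on $\mathfrak p$, but not on $b$ or on the parameter $\kappa$ below. They can be computed from the coefficients of $\mathfrak p$ by the estimates given.

*Step 1: A flow on the modal energies.* Let $I_j=|z_j(x)|^2$. On the unit ball,
$$\nabla I_j\cdot(Ax+Bu)=O(|w|),\qquad \nabla I_l\cdot\operatorname{Re}(z_jv_j)=\begin{cases}I_j,&l=j,\\0,&l\ne j.\end{cases}\tag{8}$$
On $\{I\in\mathbb R^{34}:I_2>0\}$, use the coordinates $\alpha=I_1$, $\beta=I_2$ and
$$\nu_j=\frac{I_{2+j}}\beta-\frac12\quad(1\le j\le10),$$
$$\zeta_j=\Big(\frac{I_{13+2j}}\beta-2\Big)+i\Big(\frac{I_{14+2j}}\beta-2\Big)\quad(0\le j\le10).$$
Write $\nu=(\nu_1,\dots,\nu_{10})$ and $\nu_0=1$. Let $\Phi_\tau$ be the flow that fixes $\alpha,\beta,\nu$ and sends $\zeta_j$ to $e^{i\nu_j\tau}\zeta_j$. The components of its generator $X$ are polynomials in $I$ and $1/\beta$, and $X_1=\dots=X_{12}=0$.

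Let $\mathfrak b(\nu)$ be an integer multiple of $(1+|\nu|^2)^{\deg\mathfrak p}$ that bounds $|\nabla\mathfrak p|^2$ on the cube of side one centered at $\nu$. Define
$$E=\mathfrak p(\nu)^2+(1-\alpha\nu_1^2)^2+\mathfrak b(\nu)\sum_{j=1}^{10}|\zeta_j-1|^2-\frac14,\qquad h=|\zeta_0-1|^2+\beta^2,\tag{9}$$
$$\bar E=\frac1{4\pi}\int_0^{4\pi}\frac Eh\circ\Phi_\tau\,d\tau,\qquad Z=\int_0^{4\pi}\Big(1-\frac\tau{4\pi}\Big)\frac Eh\circ\Phi_\tau\,d\tau.\tag{10}$$
Integration by parts gives
$$E+h\,\nabla Z\cdot X=h\bar E.\tag{11}$$

*Step 2: The sign of $\bar E$.* Suppose $W(\mathfrak p)\subset[0,b]$. We claim that
$$\bar E\ge\beta^2/68\qquad\text{if } I\in[0,1]^{34},\ \ \beta>0,\ \ \alpha\le(2b+1)^{-2}.\tag{12}$$
Since $\nu_j\ge-1/2$, there is $m\in\mathbb N^{10}$ with all $|\nu_j-m_j|\le1/2$. For every complex $\zeta$,
$$|\zeta-1|^2+|e^{2\pi i\nu_j}\zeta-1|^2\ge\tfrac12|1-e^{-2\pi i\nu_j}|^2=2\sin^2\pi\nu_j\ge8(\nu_j-m_j)^2 .$$
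Hence, for every $\tau$,
$$\tfrac12\big(E\circ\Phi_\tau+E\circ\Phi_{\tau+2\pi}\big)\ge\mathfrak p(\nu)^2+4\mathfrak b(\nu)|\nu-m|^2+(1-\alpha\nu_1^2)^2-\tfrac14 .$$
If $\mathfrak p(m)\ne0$, then $1\le\mathfrak p(m)^2\le2\mathfrak p(\nu)^2+2\mathfrak b(\nu)|\nu-m|^2$. If $\mathfrak p(m)=0$, then $|\nu_1|\le b+\frac12$, so $(1-\alpha\nu_1^2)^2\ge9/16$. In both cases the right side is at least $1/4$. The function $h\circ\Phi_\tau$ has period $2\pi$, and it is at most $17/\beta^2$ because $|\zeta_0|\le3/\beta$. Pairing $\tau$ with $\tau+2\pi$ in (10) proves (12).

Conversely, suppose $\mathfrak p(m)=0$ with $m\in\mathbb N^{10}$ and $m_1=a\ge1$. Consider the $2\pi$-periodic orbit
$$\alpha=a^{-2},\qquad\nu=m,\qquad\zeta_j=e^{i\nu_j\tau}.\tag{13}$$
On it, $\bar E$ is constant and $|\zeta_j-1|\le m_j|\zeta_0-1|$ for $j\ge1$. Thus $E/h\le\mathfrak b(m)|m|^2-1/(4h)$. The integral of $1/(|e^{i\tau}-1|^2+\beta^2)$ over a period diverges as $\beta\to0$. Therefore $\bar E<0$ on (13) for all sufficiently small $\beta$.

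*Step 3: The system.* Let
$$\Lambda=\prod_{j=13}^{34}I_j,\qquad\Gamma=\sum_{j=0}^{10}(|\zeta_j|^2-1)^2 .$$
Choose $k\in\mathbb N$ so that $\beta^khX$, $\beta^kE$ and $\beta^k\Gamma$ are polynomial in $I$, and so that $|Z|+|\nabla Z|\le K\beta^{-k}$ on $[0,1]^{34}\cap\{\beta>0\}$. Such a $k$ depends only on $\deg\mathfrak p$. Indeed, $h\ge\beta^2$, and for $0\le\tau\le4\pi$ the functions $\nu_j$ and $e^{i\nu_j\tau}\zeta_j$ and their gradients are $O(\beta^{-3})$.

Put $M=3k+29$ and $N=4k+55$. Define functions of $x$ by
$$q=\sum_{j=13}^{34}\beta^khX_j\frac{\Lambda}{I_j}\operatorname{Re}(z_jv_j),\qquad F=\beta^{M+k}(\Lambda E+\Gamma),\qquad U=\beta^MZ .$$
Both $q$ and $F$ are polynomial. Extended by zero where $\beta=0$, the function $U$ is $C^1$ on the unit ball. By (8),
$$|\nabla U|\le K\beta^{2k+28},\qquad|\nabla U\cdot(Ax+Bu)|\le K\beta^{2k+28}|w|,\tag{14}$$
and $\nabla I_j\cdot q=\beta^k\Lambda hX_j$ for all $j$. In particular $\nabla\beta\cdot q=0$, and (11) gives
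$$F+\nabla U\cdot q=\beta^{M+k}(\Lambda h\bar E+\Gamma).$$

For a small rational $\kappa\in(0,1]$, set
$$\Theta=2x'Pq+\kappa^2F,\qquad\lambda=2|\ell|^2+\kappa\Theta\,\ell'Q\ell,$$
and define the system by
$$f=Ax+Bu+\kappa\lambda q,\qquad g=Cx+Du+\kappa\Theta\ell.\tag{15}$$
Its nonlinear terms have order at least three. For small $\kappa$, (a) holds and $|\ell|^2\le\lambda\le3|\ell|^2$ on the unit ball.

Expanding the supply rate gives $s(g,u)=s(Cx+Du,u)+\kappa\Theta\lambda$. Together with (2), this yields, for $\beta>0$,
$$s-\nabla(x'Px-\kappa^2U)\cdot f=|w|^2+\kappa^3\lambda\beta^{M+k}(\Lambda h\bar E+\Gamma)+\kappa^2\nabla U\cdot(Ax+Bu).\tag{16}$$

*Step 4: Proof of (b).* Let $W(\mathfrak p)\subset[0,b]$, $|\xi|\le1/(2b+1)$ and $\beta>0$. Then (12) applies, so $h\bar E\ge\beta^4/68$. If $\Gamma<1$, then all $|\zeta_j|<\sqrt2$, so $I_j\ge\beta/2$ for $j\ge13$ and $\Lambda\ge(\beta/2)^{22}$. Whether or not $\Gamma<1$, it follows that $\Lambda h\bar E+\Gamma\ge c\beta^{26}$. Since $M+k+26=N$, the middle term on the right of (16) is at least $c\kappa^3\beta^N|\ell|^2$.

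By (5), (8), $\nabla\beta\cdot q=0$ and $\lambda\le3|\ell|^2$,
$$\nabla(\beta^NH_1)\cdot f\le\beta^N\big(-|x|^2+K|\ell|^2+K|w|^2\big)+K\beta^{N-1}|w| .$$
Choose $\theta\in(0,1]$ with $\theta K\le c$, and let
$$V=x'Px-\kappa^2U+\theta\kappa^3\beta^NH_1 .$$
The terms in $|\ell|^2$ then have a nonnegative sum. Using (14) and $|x|^2\ge\beta$, we obtain for small $\kappa$
$$s-\nabla V\cdot f\ge\tfrac12|w|^2+\theta\kappa^3\beta^{N+1}-K\kappa^2\beta^{2k+28}|w|\ge\big(\theta\kappa^3-\tfrac12K^2\kappa^4\big)\beta^{N+1},$$
since $2(2k+28)=N+1$. This is nonnegative for small $\kappa$. Where $\beta=0$, we have $s-\nabla V\cdot f=|w|^2$.

Finally, $|\nabla V-2Px|\le K\kappa^2|x|\le\delta|x|$ for small $\kappa$. All restrictions on $\kappa$ are computable from $\mathfrak p$ and $\delta$, and none involves $b$.

*Step 5: Proof of (c).* Let $a\in W(\mathfrak p)$, $a\ge1$. Choose $\beta$ so small that $\bar E<0$ and $\sum_{j\ge2}I_j\le a^{-2}$ on the orbit (13). On this orbit all $I_j$ are positive and $\Gamma=0$.

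Let $X_*$ be the real span of the vectors $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$. Start at a point of $X_*$ whose modal energies lie on (13), and apply $u=Lx$. Then $w=0$ and $\dot x=A_0x+\kappa\lambda q$, so $x$ stays in $X_*$. Moreover, $\dot I=\kappa\lambda\beta^k\Lambda hX$ is a scalar multiple of $X$, so $I$ stays on (13).

On $X_*$ we have $|x|^2\asymp\sum_jI_j$. The solution therefore exists for all time and satisfies $|\xi|\le K_1/a$, with $K_1$ independent of $\mathfrak p$.

For $a\ge K_1$ the trajectory lies in the unit ball. With constants that may now depend on the orbit, (16) and (5) give
$$s\le\tfrac d{dt}(x'Px-\kappa^2U)-c|\ell|^2,\qquad\tfrac d{dt}H_1\le-|x|^2+K|\ell|^2 .$$
Since $H_1$ is bounded and $|x|\ge2/a$, the second inequality forces $\int_0^\infty|\ell|^2dt=\infty$. The first then shows that the trajectory is active. ∎

*Proof of Theorem 2.* We blend the system of Proposition 1 with $\mathcal S_\gamma$, after arranging that they share a storage function.

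Let $a=\lfloor c_1/\sqrt\gamma\rfloor$ and $\delta=c_2\gamma$, where $c_1,c_2\le1$ are small positive rational constants fixed below. For small $\gamma_0$ we have $a\ge\max\{3,2K_0K_1\}$. From the machine, compute an index $e$ with $W_e=\{a\}$ if it halts and $W_e=\emptyset$ otherwise. Let $f,g,V$ be given by Proposition 1 for $\mathfrak p_e$ and $\delta$.

The matrix $T=P^{-1/2}P_\gamma^{1/2}$ is algebraic, with $T'PT=P_\gamma$ and $T=I+O(\gamma)$. We may assume $\|T\|,\|T^{-1}\|\le2$. Put
$$\hat f(\xi)=T^{-1}f(Tx,u),\qquad\hat g(\xi)=g(Tx,u),\qquad\hat V(x)=V(Tx).$$
For $|x|\le1/2$, we have $|\nabla\hat V-2P_\gamma x|\le4\delta|x|$. By (3), if $c_2$ is small, $\hat V$ is a storage function for $\mathcal S_\gamma$ on radius $1/2$.

Define the polynomial
$$\chi=\big(1-a^2|z_1(Tx)|^2\big)^2\,(1-|\xi|^2)^{a^2}$$
and the system
$$\mathcal S:\quad\dot x=\chi\,(Ax+Bu)+(1-\chi)\hat f,\qquad y=\chi\,(C_\gamma x+Du)+(1-\chi)\hat g.\tag{17}$$
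Its degree is $2a^2+O(1)$.

We first check that $\mathcal S\in\mathcal N_\gamma$. On the unit ball let $\rho=a^2|\xi|^2$. Then $a^2|z_1(Tx)|^2\le\rho$, so
$$0\le\chi\le\max\{1,\rho^2\}e^{-\rho}\le1 .$$
Also $(1-|\xi|^2)^{a^2-3}\le e^{-\rho/2}$. Differentiation therefore gives $\|\partial^j\chi\|\le Ka^je^{-\rho/4}$ for $j\le3$.

The difference between (17) and $\mathcal S_\gamma$ is $(1-\chi)\Omega$, where
$$\Omega=(\hat f-Ax-Bu,\ \hat g-C_\gamma x-Du).$$
It vanishes at the origin together with its derivative, because $\chi(0)=1$ and $\Omega(0)=0$. By (a), $|\Omega|\le K\gamma|\xi|$, and the first three derivatives of $\Omega$ are $O(\gamma)$. Since $a|\xi|e^{-\rho/4}$ is bounded, Leibniz's rule gives
$$\|\partial^j((1-\chi)\Omega)\|\le K\gamma a^{j-1},\qquad j=1,2,3.\tag{18}$$
Here $K$ does not depend on $c_1$ or on the machine. Choosing $Kc_1^2\le1$ gives $\mathcal S\in\mathcal N_\gamma$.

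(i) If the machine does not halt, (b) holds with $b=0$. Then $\hat V$ is a storage function on radius $1/2$ for both $(\hat f,\hat g)$ and $\mathcal S_\gamma$. The left side of (1) is linear in $f$, and the right side is concave in $g$. Hence (1) also holds for the pointwise convex combination (17).

(ii) If the machine halts, apply $T^{-1}$ to the state of the active trajectory in (c). Along the resulting trajectory $\chi=0$, so it is an active trajectory of (17), with $|\xi|\le2K_1/a$. By (18) with $j=1$, Lemma 2 applies for small $\gamma_0$. It gives $r(\mathcal S)\le2K_0K_1/a\le K\sqrt\gamma$.

A procedure that returned more than $K\sqrt\gamma$ whenever $r(\mathcal S)\ge1/2$ would do so for (17) exactly when the machine does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

*Proof of Theorem 3.* Fix a positive rational $\delta<\min\{\eta,\lambda_{\min}(P)\}$. Let $\mathcal S^e$ be the system of Proposition 1 for $\mathfrak p_e$. Its degree is bounded independently of $e$. If $W_e$ is finite, (b) gives a storage function near the origin. By (c) and Lemma 2,
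$$r(\mathcal S^e)\le K_0K_1/a\qquad\text{for all }a\in W_e\text{ with }a\ge K_0K_1.\tag{19}$$

(i) It follows that $\mathcal S^e$ is locally dissipative exactly when $W_e$ is finite. Finiteness of $W_e$ is $\Sigma^0_2$-complete [18], which proves hardness.

For membership, a system is locally dissipative exactly when, for some rational $r>0$, no trajectory from rest has $\sup|\xi|<r$ and negative total supply. By continuous dependence, it suffices to consider rational step inputs with rational switching and final times. A violation by such an input can be confirmed by validated numerical integration. The condition is therefore $\Sigma^0_2$.

(ii) Given a machine, let $W_e$ consist of its halting time if it halts, and be empty otherwise. In both cases $\mathcal S^e$ has a storage function near the origin. By (19), a positive lower bound on $r(\mathcal S^e)$ would bound the halting time, and so decide the halting problem. ∎

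**Remark 2.** We note the scope of these results.

(i) The storage function in Theorem 1(i) leaves a margin of order $\gamma|\xi|^2$. It therefore remains valid if the linear parts of $f$ and $g$ are changed by a small multiple of $\gamma$, so identification errors of that size are tolerated. The negative results hold even without identification error.

(ii) Experiments that can be simulated from the equations add no information. Theorems 2 and 3 therefore also apply to procedures that use such data.

(iii) The constants depend on the marginal model. The hard systems are worst-case constructions, and the theorems do not preclude certifying a large radius for a particular plant.

## IV. Case Studies

Both examples concern passivity, so $s=uy$ and $\ell=u/2$.

*Example 1.* For $0<\mu\le1/2$, consider
$$\dot x=-x+u,\qquad y=u-(1-\gamma)x+\mu x^2 .$$
The marginal model has $\Pi(\omega)=\omega^2/(1+\omega^2)$. Its only contact frequency is zero, so it is resonant. Here $P=1/2$, $L=1$ and $\bar p(x)=\mu x^3$. A constant input $u$ gives the steady-state supply $\gamma u^2+\mu u^3$, which is negative for $u<-\gamma/\mu$. Hence $r(\mathcal S)\le\sqrt2\,\gamma/\mu$, in agreement with (6).

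*Example 2: Harmonic traps.* For distinct positive integers $\omega_1,\dots,\omega_n$, let $J$ be block diagonal with blocks $\omega_j\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and take
$$A=J-\mathbf 1\mathbf 1',\qquad B=\mathbf 1,\qquad C=-\mathbf 1',\qquad D=1 .$$
This single-input, single-output model has
$$G(i\omega)=\Big(1+\sum_{j=1}^n\frac{2i\omega}{\omega_j^2-\omega^2}\Big)^{-1},$$
the impedance of a unit resistor in parallel with $n$ series LC branches.

Identity (2) holds with $P=I/2$, $w=y$ and $A_0=J$. The eigenvector test gives controllability and observability, and LaSalle's principle shows that $A$ is Hurwitz. Since $\Pi=|G|^2$, the contact frequencies are the double zeros $\pm\omega_j$. Assumption 3 holds with $\Delta C=\mathbf 1'=-C$. The perturbation $\gamma\mathbf 1'$ is then exactly the one used in Algorithm 1 of [1].

If the traps are tuned to $\omega_j=j$ with $n\ge2$, the model is resonant, and the worst-case radius is of order $\gamma$. If they are tuned to the odd harmonics $\omega_j=2j-1$, it is nonresonant, and the worst-case radius is of order $\sqrt\gamma$. For $n=34$, Theorems 2 and 3 apply to either of these models, each with 68 states.

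## V. Conclusion

We determined how far the dissipativity of a nearly marginal linear model extends to a plant with $C^3$-bounded nonlinear terms, under Assumptions 1–3. Up to the scale $\sqrt\gamma$, the radius is given within constants by (6) and is certified by a cubic storage function. For rational models with at least 34 positive contact frequencies, no algorithm can pass this scale for all plants, and at zero margin local dissipativity is undecidable. We have not optimized the number 34. It remains open whether local dissipativity is decidable with only a few contact frequencies, and what the threshold in Theorem 2 is when the degree is bounded independently of $\gamma$.

## References

[1] S. Sivaranjani, E. Agarwal and V. Gupta, "Data-driven identification of dissipative linear models for nonlinear systems," arXiv:1907.12640, 2019.

[2] S. Grivet-Talocia and B. Gustavsen, *Passive Macromodeling: Theory and Applications*. Wiley, 2015.

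[3] Y. Xu and S. Sivaranjani, "Learning dissipative neural dynamical systems," arXiv:2309.16032, 2023.

[4] Y. Xu, S. Sivaranjani and V. Gupta, "Learning neural Koopman operators with dissipativity guarantees," arXiv:2509.07294, 2025.

[5] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Automat. Control*, vol. 37, no. 6, 1992.

[6] M. Xia, P. J. Antsaklis, V. Gupta and M. J. McCourt, "Determining passivity using linearization for systems with feedthrough terms," *IEEE Trans. Automat. Control*, vol. 60, no. 9, 2015.

[7] H. Zakeri and P. J. Antsaklis, "Passivity and passivity indices of nonlinear systems under operational limitations using approximations," arXiv:1901.00852, 2019.

[8] "Local dissipativity analysis of nonlinear systems," arXiv:2511.20838, 2025.

[9] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

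[10] I. O. Shevchenko, J. Liu and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[11] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1983.

[12] S. Bittanti, G. Fronza and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Automat. Control*, vol. 18, no. 1, 1973.

[13] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, vol. 33, no. 4, 1968.

[14] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[15] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 16, no. 6, 1971.

[16] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

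[17] J. P. Jones, "Universal Diophantine equation," *J. Symbolic Logic*, vol. 47, no. 3, 1982.

[18] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.
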